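\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The Sample Complexity of\\ Sharp Instrumental Variable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\abstractname}{\vspace{-\baselineskip}}
\maketitle

\begin{abstract}
With discrete data, the sharp bounds on an average treatment effect under instrument independence are values of a linear program and can be estimated at rate $\sqrt n$. We determine how the constant in this rate grows with the supports. Consider $M$ treatments, $K$ equally spaced outcome values in $[0,1]$ and $L$ equally likely instrument values, with $M$ fixed and $\log K\ll L\ll K$. Estimating the sharp upper bound to a small accuracy $\varepsilon$ takes $\varepsilon^{-2}L^{(1+o(1))MKL}$ observations in the worst case, and this many are needed even at distributions where the effect is point identified. For a binary treatment and small fixed accuracy, the sample size is $\exp\Theta(K^2\log K)$ when $L=K$, and at least doubly exponential in $L$ when $K\ge 2^L$. When the outcome and the instrument are continuous, the sharp bound along a one-parameter family of $C^\infty$ densities can be any $[0,1]$-valued upper semicontinuous function, up to a fixed affine map. Uniformly valid estimators, including that of generalized optimal transport, then have no guaranteed rate from the conservative side. In the discrete model, letting a fixed share of units violate the assumptions gives a bound that needs only polynomially many observations.
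\end{abstract}

\newpage
\section{Introduction}

An instrument that is independent of the potential outcomes need not identify the average treatment effect (ATE), but it confines the effect to an interval (\citet{manski}, \citet{bp}). The endpoints of the shortest such interval are known as the sharp bounds. They have been characterized for many-valued instruments, treatments and outcomes, and they solve an optimization problem over the latent distributions that agree with the data. A researcher who wants to report them also needs to know how much data it takes to learn them.

\citet{got} studies such problems under the name of generalized optimal transport (GOT). He constructs an estimator of the sharp upper bound that is pointwise consistent and uniformly valid, meaning that its underestimation error vanishes uniformly at nearly the rate $\sqrt n$. Its overestimation error depends on the size of the near-optimal dual solutions. He derives a rate for this error in classical optimal transport, and points out that the argument does not extend to independence restrictions. This paper settles the question of rates for the basic model with such a restriction, the instrumental variable (IV) model.

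Our main result concerns discrete data, where the difficulty is easiest to overlook. Let the treatment, the outcome and the instrument take $M$, $K$ and $L$ values, with equally spaced outcomes and equally likely instrument values. The observed table has $N=MKL$ cells, and polynomially many observations suffice to learn it. We show that, for fixed $M$ and $\log K\ll L\ll K$, the minimax sample size for estimating the sharp bound to a small accuracy $\varepsilon$ is
\[
\varepsilon^{-2}L^{(1+o(1))N}.
\]
The number of cells thus appears in the exponent. The upper bound holds for every finite latent variable model with such an instrument and $N$ cells, whatever its support restrictions. To this order, the textbook IV model is therefore the hardest model in that class. The lower bound comes from distributions at which the ATE is point identified, so it does not depend on whether one targets the bound or the effect itself.

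For a binary treatment we also treat the other regimes. At small fixed accuracy, the logarithm of the sample size is of order $K^2\log K$ when $L=K$. Once $K\ge2^L$, the sample size is at least $\exp(c2^L)$ and at most $K\exp(C2^LL\log L)$.

When both the outcome and the instrument are continuous, no rate remains. Every upper semicontinuous function with values in $[0,1]$ is, up to a fixed affine map, the sharp bound along a one-parameter family of $C^\infty$ densities. Hence no estimator is uniformly consistent over smooth densities, and a uniformly valid estimator converges from above arbitrarily slowly at some fixed smooth distribution. The absence of such a rate in \citet{got} is a property of the estimand.

These are worst-case results. Our hard distributions have empty cells, and we do not impose monotone selection. The difficulty is tied to treating the assumptions as exact: in the discrete model, the bound that lets a share $\eta$ of units violate them can be estimated with risk at most $2\eta^{-1}L\sqrt{N/n}$.

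This work belongs to the literature on sharp IV bounds beyond the binary case (\citet{bmm}, \citet{rr}, \citet{kitagawa}, \citet{song}). The closest result we know of is that of \citet{bbak}, who prove that closed forms for the bounds need exponentially many linear terms. The number of terms does not determine statistical difficulty: the $\ell^1$ norm is a maximum of exponentially many linear functions, and it is $1$-Lipschitz. What matters for estimation is the size of the coefficients, which is what we determine. \citet{song} and \citet{fsst} develop valid inference for programs of this kind. \citet{lp} studies the discontinuities that arise when the constraint matrix is estimated, whereas our matrix is known. The December 2026 revision of \citet{got} shows that, on classes compact in total variation, his estimator is uniformly consistent whenever any estimator is. Section \ref{s:cont} gives smooth classes in the basic IV model on which none is. The link between semicontinuity and one-sided inference goes back to \citet{donoho}.

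Several of our tools are borrowed. We use the ill-conditioned $0/1$ matrices of \citet{av}, which build on \citet{hastad} and which \citet{ziegler} uses to produce $0/1$ polytopes with large facet coefficients. Encoding linear systems in tables with given margins is the idea of \citet{do}, and \citet{gkz} give an infinite table for which no dual solution exists. Our upper bounds are determinant estimates in the tradition of \citet{hoffman}, and the one that is free of $K$ is in the spirit of \citet{ss}. The new step is to place almost $MK$ ill-conditioned systems, each of dimension almost $L$, in series inside the IV model, with every restriction enforced by the observed distribution alone.

Section \ref{s:setup} describes the model and the identification result behind the lower bounds. Section \ref{s:est} derives the sample complexity. Section \ref{s:cont} treats continuous variables. Proofs are in the appendices.

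\section{Setup and identification}\label{s:setup}

Each unit has potential outcomes $Y(0),\dots,Y(M-1)\in[0,1]$, where $M\ge2$. We observe an instrument $Z$, a treatment $D\in\{0,\dots,M-1\}$ and the outcome $Y=Y(D)$. The identifying restriction is
\begin{equation}\label{iv}
Z\indep (Y(0),\dots,Y(M-1)).
\end{equation}
The sharp upper bound $\beta$ is the supremum of $\E[Y(1)-Y(0)]$ over the latent distributions that satisfy \eqref{iv} and generate the observed one. This is a GOT problem with one identified marginal and one independence restriction. Until Section \ref{s:cont} we maintain the following.

\begin{ass}\label{a1}
The potential outcomes take values in $\mathcal Y=\{0,\frac1{K-1},\dots,1\}$ and $Z$ is uniform on a set of $L$ values, where $K,L\ge2$. The data are $n$ independent copies of $(Y,D,Z)$.
\end{ass}

\subsection{Response types}

Write $q^z(d,y)=\mathbb P[D=d,Y=y\mid Z=z]$, and collect these $N=MKL$ numbers in $q$. A \emph{response type} lists $Y(d)$ for every $d$ and a potential treatment $D(z)$ for every $z$. Any latent distribution satisfying \eqref{iv} is generated by a distribution $\pi$ of response types that is independent of $Z$. To see this, draw the $D(z)$ independently from the conditional laws of $D$ given the potential outcomes and $Z=z$. Therefore
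\begin{equation}\label{lp}
\beta(q)=\max\{b'\pi:\ \A\pi=q,\ \pi\ge0\}.
\end{equation}
Here $b$ lists the effect $Y(1)-Y(0)$ of each response type. The corresponding column of $\A$ has exactly $L$ ones, in the cells $(z,D(z),Y(D(z)))$, and zeros elsewhere. Let $\mathcal Q$ be the set of all $q$ generated by the model. We measure the stability of the bound by
\[
\Lambda=\sup_{q\ne\tilde q\in\mathcal Q}\frac{|\beta(q)-\beta(\tilde q)|}{\|q-\tilde q\|_*},\qquad \|q\|_*=\max_z\|q^z\|_1 .
\]

\subsection{Identified effects that barely move the data}

Let $\rho_p$ be the largest absolute value of an entry of the inverse of an invertible $p\times p$ matrix with entries in $\{0,1\}$. \citet{av} prove that
\begin{equation}\label{av}
\rho_p=p^{(1/2+o(1))p}\quad\text{as }p\to\infty .
\end{equation}
Fix $p_0$ such that $\rho_p\ge p^{p/3}\ge2$ for all $p\ge p_0$.

\begin{prop}\label{p:main}
Suppose Assumption \ref{a1} holds. Let $p\ge p_0$, $B\ge1$ and $r\ge2$ be integers with $r$ even, and put $g=Br-1$ and $U=p+2B+7$. Suppose that $g\ge7$ and
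\begin{equation}\label{cond}
p+r+\lceil\log_2B\rceil+M+15\le L,\qquad 3U\le K-1,\qquad Br+2U\le M(K-1).
\end{equation}
Then there is a signed measure $\zeta$ on response types, with total mass $0$, $\|\zeta\|_1=1$ and at most $13g(p+3)$ support points, such that
\begin{enumerate}
\item[i)] $b'\zeta\ge1/444$;
\item[ii)] $\|\A\zeta\|_*\le20\rho_p^{-g}$;
\item[iii)] if $\pi,\tilde\pi$ are distributions of response types with $\supp\pi\subseteq\supp\zeta$ and $\A\tilde\pi=\A\pi$, then $b'\tilde\pi=b'\pi$.
\end{enumerate}
\end{prop}

Part iii) says that the ATE is point identified at $\A\pi$. Note that $\tilde\pi$ is unrestricted.

The idea is as follows. For a fixed pair $(d,y)$, the data give $L$ linear equations on the compliance patterns of the units with $Y(d)=y$. If those patterns are confined to a suitable set, the equations leave one degree of freedom, along which the mass of one pattern moves $\rho_p$ times as much as that of another. We call such a pair a \emph{gear}. Connecting $g$ gears in series multiplies their ratios. All gears use the same instrument values, so $p$ can be almost $L$. They also share their connections, so almost every pair $(d,y)$ can be a gear.

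\section{Estimation}\label{s:est}

Define the minimax risk and the sample complexity by
\[
R_n=\inf_{\hat\beta}\sup_{q\in\mathcal Q}\E_q|\hat\beta-\beta(q)|,\qquad n^*(\varepsilon)=\min\{n:R_n\le\varepsilon\}.
\]
Let $\hat q^z(d,y)$ be $L$ times the sample frequency of the cell $(z,d,y)$. Throughout, $\varepsilon_0=1/4000$. We have not tried to optimize numerical constants.

\subsection{Duality and stability}

Bounds on the dual solutions of three formulations of \eqref{lp} give the following.

\begin{lemma}\label{l:upper}
Under Assumption \ref{a1}, with an absolute constant $C$,
\begin{enumerate}
\item[i)] $\Lambda\le NL^{N/2+1}$;
\item[ii)] if $M=2$, then $\Lambda\le K^{K^2+4}$ for every $L$;
\item[iii)] if $M=2$, then $\Lambda\le\exp(C2^LL\log L)$ for every $K$;
\item[iv)] $R_n\le2\Lambda L\sqrt{N/n}$, and this risk bound holds for the estimator that evaluates $\beta$ at a point of $\mathcal Q$ nearest to $\hat q$ in $\|\cdot\|_*$.
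\end{enumerate}
\end{lemma}

\subsection{Sample complexity}

Our main theorem shows that part i), which is essentially Hadamard's inequality, has the right exponent.

\begin{theorem}\label{t:main}
Suppose Assumption \ref{a1} holds. Fix $M\ge2$, and let $K,L\to\infty$ with $\log K=o(L)$ and $L=o(K)$. Then, uniformly in $0<\varepsilon\le\varepsilon_0$,
\[
\Lambda=L^{(1/2+o(1))MKL},\qquad n^*(\varepsilon)=\varepsilon^{-2}L^{(1+o(1))MKL}.
\]
Both lower bounds continue to hold if $\mathcal Q$ is replaced by a suitable line segment on which the ATE is point identified.
\end{theorem}

\begin{remark}
Consider any model with a finite latent variable $V\indep Z$, an observed variable $W$ with $N/L$ values, a support restriction $(V,W,Z)\in\mathcal T$, and a cost with $|b(V)|\le1$. Its sharp bound has the form \eqref{lp}, with response types $(v,(w_z)_z)$ such that $(v,w_z,z)\in\mathcal T$ for all $z$. Each column again has $L$ ones, which is all that Lemma \ref{l:upper}.i and \ref{l:upper}.iv use. So no model of this kind has a larger leading exponent than the IV model.
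\end{remark}

\begin{remark}
Suppose that $\beta$ is written on $\mathcal Q$ as a minimum of finitely many affine functions of $q$, as in the Balke--Pearl formula. Then some coefficient is at least $\Lambda/L$ in absolute value. In the regime of Theorem \ref{t:main}, no such formula with moderate coefficients is sharp, however many terms it has.
\end{remark}

With a binary treatment, we can let $K$ and $L$ vary freely.

\begin{theorem}\label{t:binary}
Suppose Assumption \ref{a1} holds with $M=2$. Put $\ell=\min\{K,L\}$ and $\kappa=\min\{K,2^L\}$. Let $\Phi=\kappa\ell\log\ell$ if $K\le2^{L/2}$, and $\Phi=\kappa$ otherwise. There are absolute constants $c,C,K_0>0$ such that, for all $K,L\ge K_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
c\Phi\le\log\Lambda\le C\kappa\ell\log\ell,\qquad
c\Phi\le\log\big(\varepsilon^2n^*(\varepsilon)\big)\le C\kappa\ell\log\ell+\log(KL^3).
\]
\end{theorem}

In particular, $\log(\varepsilon^2n^*(\varepsilon))\asymp K\ell\log\ell$ whenever $2\log_2K\le L\le2^K$. For $K>2^{L/2}$, the two bounds on $\log\Lambda$ differ by a factor of order $L\log L$, which we do not remove. For $K\ge2^L$ they give $\Lambda=\exp(2^{(1+o(1))L})$ as $L\to\infty$.

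\subsection{Allowing a share of violations}

For $\eta\ge0$, consider the bound that exempts at most a share $\eta$ of units from the model and assigns them the largest possible effect:
\[
\beta_\eta(q)=\max\{b'\pi+1-\one'\pi:\ \pi\ge0,\ \A\pi\le q,\ 1-\eta\le\one'\pi\le1\}.
\]
We set it to $1$ if the program is infeasible. On $\mathcal Q$ we have $\beta_0=\beta\le\beta_\eta$.

\begin{prop}\label{p:relax}
Under Assumption \ref{a1}, for every $\eta>0$ and $q\in\mathcal Q$,
\[
\E_q|\beta_\eta(\hat q)-\beta_\eta(q)|\le\frac{2L}{\eta}\sqrt{\frac Nn}.
\]
\end{prop}

\begin{remark}\label{r:fragile}
The relaxation can be consequential. In the regime of Theorem \ref{t:main}, there are $q\in\mathcal Q$ and $\eta=L^{-(1/2+o(1))N}$ such that $\beta_\eta(q)\ge\beta(q)+1/888$. An extremely small share of violators can thus move the bound by a constant.
\end{remark}

\section{Characterization of $\beta$ with continuous variables}\label{s:cont}

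Now let $M=2$, let the potential outcomes range over $[0,1]$, and let $Z$ be uniform on $[0,1]$. Write $\beta(P)$ for the sharp upper bound at the law $P$ of $(Y,D,Z)$. Densities are taken with respect to Lebesgue measure in $(y,z)$ and counting measure in $d$.

The latent laws satisfying \eqref{iv} form a weakly compact set, on which the observed law and the ATE are continuous. Hence $\beta$ is weakly upper semicontinuous. The next result shows that it has no further regularity, even along smooth parametric families.

\begin{theorem}\label{t:cont}
There is a constant $\bar\beta$ with the following property. For every upper semicontinuous $\varphi:[0,1]\to[0,1]$, there are laws $P_t$, $t\in[0,1]$, generated by the IV model, whose densities are $C^\infty$ jointly in $(y,z,t)\in[0,1]^3$, and such that
\[
\beta(P_t)=\bar\beta+\varphi(t)/15\qquad\text{for all }t\in[0,1].
\]
\end{theorem}

Let $\mathcal P^\infty$ be the set of laws in the model that have $C^\infty$ densities.

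\begin{cor}\label{c:cont}
i) No estimator of $\beta$ is uniformly consistent on the family of Theorem \ref{t:cont} with $\varphi=\one_{\{0\}}$.

ii) Let $a_n,\varepsilon_n$ be positive sequences tending to $0$. There is $P_0\in\mathcal P^\infty$ such that every estimator with
\[
\sup_{P\in\mathcal P^\infty}P^n[\hat\beta_n<\beta(P)-a_n]\to0
\]
satisfies $P_0^n[\hat\beta_n>\beta(P_0)+\varepsilon_n]\to1$.
\end{cor}

\begin{remark}
Part ii) applies to every uniformly valid estimator, including that of \citet{got}. No choice of kernel, sieve or tuning sequence that preserves uniform validity yields a rate from above that holds at all smooth laws of the IV model.
\end{remark}

\newpage
\appendix
\section{Identification}

\subsection{Auxiliary systems}

We first work with systems in which we may restrict the support and choose what is observed. We then remove both freedoms.

\begin{definition}
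A \emph{system} has finitely many \emph{nodes}, each of which is a \emph{row} or a \emph{column}, and a finite set $J$ of coordinates. Each node $v$ has a subcube $C(v)\subseteq\{0,1\}^J$, obtained by fixing some coordinates and leaving the others free. A \emph{type} is a triple $(a,c,S)$, where $a$ is a row, $c$ is a column and $S\in C(a)\cap C(c)$. We then call $a$ and $c$ \emph{partners}. A \emph{flow} is a real function $\delta$ on types. Its \emph{moments} at $v$ are
\[
m_v=\sum\delta(a,c,S),\qquad m_{v,j}=\sum\delta(a,c,S)S_j\quad(j\in J),
\]
where the sums run over the types containing $v$. Each node is either \emph{silent}, or \emph{reports} a set $A(v)\subseteq J$, in which case its reports are $m_v$ and $(m_{v,j})_{j\in A(v)}$. We write $\rep(\delta)$ for the sum of the absolute values of all reports, and $\delta(a,c)=\sum_S\delta(a,c,S)$. The system is \emph{full} if every node reports all of $J$. It is \emph{rigid} at a non-silent row $a_1$ if $\rep(\delta)=0$ implies $\delta(a_1,c)=0$ for every column $c$.
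\end{definition}

Let $p,r,B,g$ be as in Proposition \ref{p:main}, and write $\rho=\rho_p$.

\begin{lemma}\label{l:chain}
There is a system with $p+\lceil\log_2B\rceil+r+4$ coordinates that is rigid at a row $a_1$ and has the following properties.
\begin{enumerate}
\item[i)] It has $g$ nodes called gears, no two of which are partners. Of these, $Br/2$ are rows, including $a_1$. There are $p+2B$ other rows and $p+2B+1$ other columns.
\item[ii)] The coordinates that a node reports are free in its subcube. On each side, only three different sets are reported.
\item[iii)] There is a flow $\delta$ with $m_{a_1}=0$ and at most $g(p+3)$ support points, such that
\[
h:=\sum_c|\delta(a_1,c)|\ge2,\qquad\|\delta\|_1\le3h,\qquad\rep(\delta)=2\rho^{-g}.
\]
At most $p+2$ columns have $\delta(a_1,c)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: one gear.} Take an invertible $p\times p$ matrix $H$ with entries in $\{0,1\}$ and $|(H^{-1})_{ij}|=\rho$. The origin and the columns of $H$ are affinely independent. The $j$th unit vector is not among these points, because its coefficient on the $i$th column has absolute value $\rho\ge2$. We thus have $p+2$ distinct points $s^0,\dots,s^{p+1}\in\{0,1\}^p$, numbered so that $s^0$ is the $i$th column and $s^1$ is the unit vector. The solutions of
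\[
\sum_iu_i=0,\qquad\sum_iu_is^i=0
\]
are the multiples of one vector $u$, with $u_0=1$ and $|u_1|=1/\rho$. Put $\bar s^i=s^i\oplus s^0\oplus s^1$, where $\oplus$ is addition modulo $2$. This is an affine bijection of the cube, so the $\bar s^i$ have the same affine dependencies. Note that $\bar s^0=s^1$ and $\bar s^1=s^0$.

\medskip\noindent\textbf{Step 2: the system.} The gears are numbered $k=1,\dots,g$. The \emph{links} are numbered $\lambda=0,\dots,g$, and gear $k$ has links $k-1$ and $k$. Link $\lambda$ belongs to block $\theta(\lambda)=\lfloor\lambda/r\rfloor\in\{0,\dots,B-1\}$. Using a Gray code, choose distinct binary words $\alpha_0,\dots,\alpha_{B-1}$ of length $\lceil\log_2B\rceil$, such that consecutive words differ in one coordinate.

A pattern $S=(s,\alpha,\tau,\sigma)$ consists of $s\in\{0,1\}^p$, a word $\alpha$, a vector $\tau$ of $r+2$ \emph{tags} indexed by residues modulo $r+2$, and $\sigma\in\{0,1\}^2$. Since $r$ is even, each tag has a parity. The nodes are listed below, where $*$ means free, $0\le\theta<B$, $e\in\{0,1\}$ and $2\le i\le p+1$.
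\begin{center}\small
\begin{tabular}{lllllll}
\toprule
node & side & $s$ & $\alpha$ & $\tau$ & $\sigma$ & reports\\
\midrule
gear $k$, odd & row & $*$ & $\{\alpha_{\theta(k-1)},\alpha_{\theta(k)}\}$ & $\one_{\{k-1,k\}}$ & $00$ & $s$\\
gear $k$, even & column & $*$ & $\{\alpha_{\theta(k-1)},\alpha_{\theta(k)}\}$ & $\one_{\{k-1,k\}}$ & $11$ & $s$\\
relay $(\theta,e)$ & column & $s^e$ & $\alpha_\theta$ & $*$ & $0*$ & tags of parity $e$\\
relay $(\theta,e)$ & row & $s^e$ & $\alpha_\theta$ & $*$ & $*1$ & tags of parity $e$\\
sink $i$ & column & $s^i$ & $*$ & $*$ & $00$ & silent\\
sink $i$ & row & $\bar s^i$ & $*$ & $*$ & $11$ & silent\\
source & column & $s^0$ & $\alpha_0$ & $\one_{\{0,1\}}$ & $00$ & silent\\
\bottomrule
\end{tabular}
\end{center}
Let $a_1$ be gear $1$. The table gives the following partners. Gear $k$ is a partner of the sinks on the opposite side, and of the relays $(\theta,e)$ on the opposite side for which $\theta r\le k\le\theta r+r$. The row and the column relay $(\theta,e)$ are partners of each other. The source is a partner of gear $1$. There are no other pairs. Claims i) and ii) follow.

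\medskip\noindent\textbf{Step 3: rigidity.} Suppose that $\rep(\delta)=0$. Every type containing gear $k$ has its $s$-part among the points $s^i$ if $k$ is odd, and among the points $\bar s^i$ if $k$ is even. By Step 1, the total flow of gear $k$ at its $i$th point is $x_ku_i$ for some real $x_k$. For either parity of $k$, its flow at $s^e$ is therefore $x_ku_0$ if $e\equiv k-1$, and $x_ku_1$ if $e\equiv k\pmod 2$.

Let $F(k,\theta,e)$ be the total flow between gear $k$ and the opposite relay $(\theta,e)$. Set it to zero if they are not partners, or if $k\in\{0,g+1\}$. We claim that, for every link $\lambda$ of parity $e$ and every $\theta$,
\begin{equation}\label{relay}
F(\lambda,\theta,e)=F(\lambda+1,\theta,e).
\end{equation}
Both sides vanish unless $\lambda\in[\theta r-1,\theta r+r]$. This interval has $r+2$ integers, and it contains the links of all gears that are partners of the relays $(\theta,e)$. Among those gears, only $\lambda$ and $\lambda+1$ can therefore carry the tag $\lambda$, and they lie on opposite sides. Let $T$ be the moment of this tag in the flow between the two relays. For this tag, one relay reports $F(\lambda,\theta,e)+T$ and the other reports $F(\lambda+1,\theta,e)+T$. Both reports vanish, which proves \eqref{relay}.

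Summing \eqref{relay} over $\theta$ gives $x_\lambda u_1=x_{\lambda+1}u_0$ for $1\le\lambda\le g$, where $x_{g+1}=0$. So every $x_k$ is zero. Gear $1$ has exactly one partner at each point $s^i$ with $i\ge1$, and its flow with that partner is thus zero. At $s^0$ its partners are the relay $(0,0)$ and the source. The first flow is zero by \eqref{relay} with $\lambda=0$, and the second is then zero because $x_1=0$.

\medskip\noindent\textbf{Step 4: the flow.} In each case below, we put the stated flow on one type joining the two nodes.
\begin{itemize}
\item Put $1$ between gear $1$ and the source.
\item Put $u_1^{k-1}u_i$ between gear $k$ and the opposite sink $i$, for all $k$ and $i\ge2$.
\item For each link $1\le\lambda\le g$, of parity $e$, put $u_1^\lambda$ between gear $\lambda$ and the opposite relay $(\theta(\lambda),e)$.
\item If $\lambda<g$, also put $u_1^\lambda$ between gear $\lambda+1$ and the other relay $(\theta(\lambda),e)$, and put $-u_1^\lambda$ on the type that joins the two relays and has $\tau=\one_{\{\lambda\}}$.
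\end{itemize}
Gear $k$ carries the affine dependency $u_1^{k-1}u$, so its reports vanish. A gear has only one tag of each parity, so each link $\lambda<g$ contributes zero to the reports of its relays. Link $g$ contributes $u_1^g$ to the mass and to one tag moment of one relay. Hence $\rep(\delta)=2\rho^{-g}$. Finally, $h=\|u\|_1\ge2$, and $\rho\ge2$ gives $\|\delta\|_1\le2h+1\le3h$. The counts in iii) are immediate.
\end{proof}

\begin{lemma}\label{l:full}
By adding $8$ coordinates, $6$ rows and $6$ columns, the system of Lemma \ref{l:chain} can be turned into a full system that is rigid at $a_1$ and in which no two gears are partners. This system has a flow $\delta$ with total mass $0$ and at most $12g(p+3)$ support points, such that
\[
\|\delta\|_1\le36h,\qquad\rep(\delta)\le20\rho^{-g}.
\]
The values $\delta(a_1,c)$ are those of Lemma \ref{l:chain}, and are zero for the new columns.
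\end{lemma}

\begin{proof}
\textbf{Step 1: partial reports.} Divide the non-silent nodes into six classes according to their side and reported set. For a class $\gamma$ with reported set $A_\gamma$, add a coordinate $w_\gamma$ and a silent node $W_\gamma$ on the opposite side. The subcube of $W_\gamma$ fixes $w_\gamma=1$, and fixes the other new coordinates and those in $A_\gamma$ at $0$. An old node has $w_\gamma$ free if it belongs to $\gamma$, and $w_\gamma=0$ otherwise. Every non-silent node now reports all coordinates.

A row and a column never share a class, so the types between old nodes are the old types, with all $w_\gamma=0$. The partners of $W_\gamma$ belong to $\gamma$. Take any flow and restrict it to the old types. The old reports of $v\in\gamma$ under this restriction are $m_v-m_{v,w_\gamma}$ and $(m_{v,j})_{j\in A_\gamma}$. Moreover, the total flow between $v$ and $W_\gamma$ is $m_{v,w_\gamma}$. So the new system is rigid at $a_1$.

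Extend $\delta$ as follows. For each old type with pattern $S$ and flow $\phi$, and each of its non-silent nodes $v\in\gamma$, add $-\phi$ to a type joining $v$ and $W_\gamma$. The pattern of that type is $S$ with the coordinates in $A_\gamma$ set to $0$ and with $w_\gamma=1$. It lies in $C(v)$ by Lemma \ref{l:chain}.ii. The moments of $v$ in $A_\gamma$ are unchanged, $m_{v,w_\gamma}$ is minus the old $m_v$, and all other moments of $v$ vanish. Thus $\rep(\delta)$ is unchanged, while the norm and the support size at most triple. The total flow between $a_1$ and its new partner is zero, since the old $m_{a_1}$ is zero.

\medskip\noindent\textbf{Step 2: silent nodes.} Add two coordinates $f=(f_1,f_2)$. Fix $f=00$ at non-silent nodes, and leave $f$ free at silent ones. For each $f\ne00$, add a row and a column whose subcubes fix this value of $f$ and nothing else. Now let every node report everything. A type containing a formerly non-silent node has $f=00$, so it is an old type. Rigidity at $a_1$ follows by restricting a flow to the old types.

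For an old node $v$ and $f\ne00$, let $v^f=v$ if $v$ was silent. Otherwise let $v^f$ be the new node with label $f$ on the side of $v$. For each old type $(a,c,S)$ with flow $\phi$ and each $f\ne00$, add $(-1)^{f_1+f_2}\phi$ to the type $(a^f,c^f,(S,f))$. Since
\[
\sum_{f\in\{0,1\}^2}(-1)^{f_1+f_2}(1,S,f_1,f_2)=0,
\]
the total mass is zero, and so are all moments of the formerly silent nodes. The moments of the other old nodes are unchanged. Up to sign, the mass and the old-coordinate moments of a new node are the sums of those of the formerly non-silent nodes on its side. Its two remaining moments are at most its mass in absolute value. So $\rep(\delta)$ grows by a factor of at most $1+3\cdot3=10$. The norm and the support size grow by a factor of at most $4$.
\end{proof}

\subsection{Proof of Proposition \ref{p:main}}

Take the system and the flow of Lemma \ref{l:full}, and an extra symbol $a_*$ that is not a node.

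\paragraph{Step 1: outcomes.} We assign to each node $v$, and to $a_*$, its own pair $(d_v,y_v)$ with $y_v\in\mathcal Y\setminus\{0\}$. The non-gear rows and $a_*$ number $U$, and they get treatment $0$. The $U$ non-gear columns get treatment $1$. Since $3U\le K-1$, we can give them $y_c\ge2/3$ when $\delta(a_1,c)>0$ and $y_c\le1/3$ when $\delta(a_1,c)<0$. Gear rows get treatments other than $1$, with $d_{a_1}=0$, and gear columns get treatments other than $0$. There is room for this. Each side has at most $Br/2$ gears and can be allotted $K-1-U+\lfloor(M-2)(K-1)/2\rfloor$ pairs, which is at least $Br/2$ by \eqref{cond}.

No two gears are partners, so partners have different treatments. Since $\sum_c\delta(a_1,c)=0$,
\begin{equation}\label{head}
\sum_cy_c\,\delta(a_1,c)\ge\Big(\frac23-\frac13\Big)\frac h2=\frac h6 .
\end{equation}

\paragraph{Step 2: response types.} The instrument values are the coordinates $j\in J$, a value $z_d$ for each treatment $d$, and three values $z_{\rm row},z_{\rm col},z_*$. By \eqref{cond}, there are at most $L$ of them. Any remaining values act as copies of $z_0$.

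A type $(a,c,S)$ becomes the response type with $Y(d_a)=y_a$, $Y(d_c)=y_c$, all other potential outcomes equal to $0$, and
\[
D(z_d)=d,\qquad D(z_{\rm row})=d_a,\qquad D(z_{\rm col})=d_c,\qquad D(z_*)=\one\{a=a_1\}.
\]
At $j\in J$ it takes $d_a$ if $S_j=0$, and $d_c$ if $S_j=1$. Give it the mass $\delta(a,c,S)$.

For each $c$ with $\delta(a_1,c)\ne0$, we add a \emph{mirror} response type with mass $-\delta(a_1,c)$. It has $Y(0)=y_{a_*}$, $Y(1)=y_c$, and $Y(d)=0$ for $d\ge2$. It takes treatment $1$ at $z_*$, treatment $d$ at $z_d$ for $d\ge2$, and treatment $0$ at all other instrument values.

Call the resulting signed measure $\tilde\zeta$. Each of its two parts has total mass zero. We have $h\le\|\tilde\zeta\|_1\le37h$, and $\tilde\zeta$ has at most $13g(p+3)$ support points.

\paragraph{Step 3: claims i) and ii).} Fix an instrument value. The entry of $\A\tilde\zeta$ in the cell of a node $v$ is $0$, $m_v$, $m_{v,j}$ or $m_v-m_{v,j}$. Here we use that, at $z_*$, the mirror types cancel the types of row $a_1$ in every cell with $d=1$. The entry in the cell of $a_*$ is zero. At most one other entry, in a cell with $y=0$, is nonzero, and the entries sum to zero. Therefore
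\[
\|\A\tilde\zeta\|_*\le2\rep(\delta)\le40\rho^{-g}.
\]
The non-mirror types contribute $\sum_{d_v=1}y_vm_v-\sum_{d_v=0}y_vm_v$ to $b'\tilde\zeta$. In absolute value, this is at most $20\rho^{-g}\le h/12$, since $\rho\ge2$, $g\ge7$ and $h\ge2$. The mirror types contribute at most $-h/6$, by \eqref{head}. Thus $\zeta=-\tilde\zeta/\|\tilde\zeta\|_1$ satisfies i) and ii).

\paragraph{Step 4: claim iii).} Let $\supp\pi\subseteq\supp\zeta$ and $\A\tilde\pi=\A\pi=q$. The statements about units below hold almost surely under $\tilde\pi$.

Everyone takes treatment $d$ at $z_d$ for $d\ne1$, so $q$ determines the law of each such $Y(d)$. Call a unit \emph{ordinary} if $Y(0)\ne y_{a_*}$. At the values $z\in J\cup\{z_1,z_{\rm row},z_{\rm col}\}$ we have $q^z(0,y_{a_*})=\mathbb P[Y(0)=y_{a_*}]$. At these values, the non-ordinary units therefore fill exactly the cell of $a_*$. In particular, the units that take treatment $1$ at $z_1$ are exactly the ordinary ones.

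An ordinary unit appears in the cell of a row $a$ at $z_{\rm row}$, and in the cell of a column $c$ at $z_{\rm col}$. So it has at least two nonzero potential outcomes. On the other hand,
\[
\E\big[\#\{d:Y(d)\ne0\};\ \text{ordinary}\big]\le\sum_d\sum_{y\ne0}q^{z_d}(d,y)-q^{z_0}(0,y_{a_*})=2\,\mathbb P[\text{ordinary}],
\]
where the equality is checked under $\pi$. So an ordinary unit has exactly two nonzero potential outcomes, those given by $a$ and $c$. At $j\in J$ the cells with $y=0$ are empty. The unit thus appears either in the cell of $a$ or in that of $c$, and we set $S_j=0$ or $S_j=1$ accordingly.

The ordinary units now define a nonnegative measure on triples $(a,c,S)$. Its moments are determined by $q$. Writing $q^z(v)$ for $q^z(d_v,y_v)$, they are
\[
m_a=q^{z_{\rm row}}(a),\qquad m_{a,j}=m_a-q^j(a),\qquad m_c=q^{z_{\rm col}}(c),\qquad m_{c,j}=q^j(c).
\]
They therefore equal the moments under $\pi$. If $C(v)$ fixes $S_j=0$, then $m_{v,j}=0$, and if it fixes $S_j=1$, then $m_{v,j}=m_v$. By nonnegativity, the measure is supported on the types of the system. Its difference from the corresponding measure under $\pi$ is a flow with no nonzero report. By rigidity, the mass of each pair $(a_1,c)$ is the same under $\tilde\pi$ and $\pi$. The column $c$ determines $Y(1)$ for a unit in row $a_1$, so $\E[Y(1);Y(0)=y_{a_1}]$ is also the same.

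At $z_*$ we have $q^{z_*}(0,y)=\mathbb P[Y(0)=y]$ for $y\notin\{y_{a_1},y_{a_*}\}$, and all remaining mass is on treatment $1$. So the units taking treatment $1$ are exactly those with $Y(0)\in\{y_{a_1},y_{a_*}\}$. It follows that
\[
\E[Y(1)]=\sum_yy\,q^{z_1}(1,y)+\sum_yy\,q^{z_*}(1,y)-\E[Y(1);Y(0)=y_{a_1}].
\]
Hence $\E[Y(1)]$, like $\E[Y(0)]$, is the same under $\tilde\pi$ and $\pi$. \qed

\section{Estimation}

\subsection{Proof of Lemma \ref{l:upper}}

We use the following standard fact. Consider a feasible and bounded linear program in standard form, with redundant equations deleted. It has an optimal dual solution $x$ at which the dual constraints of some basis of columns hold with equality. If the right-hand side changes by $\Delta$ and the program stays feasible, then by weak duality its value increases by at most $x'\Delta$. It thus suffices to bound such $x$.

\paragraph{Part i).} The columns of $\A$ have Euclidean norm $\sqrt L$. By Hadamard's inequality, each minor of $\A$ is an integer of absolute value at most $L^{N/2}$. Since $\|b\|_\infty\le1$, Cramer's rule gives $\|x\|_\infty\le NL^{N/2}$. The claim follows from $\|\Delta\|_1\le L\|\Delta\|_*$.

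\paragraph{Part ii).} A distribution $\mu$ of $(Y(0),Y(1))$ is compatible with $q$ if and only if
\[
\mu(V_0\times V_1)\le\min_z\big\{q^z(0,V_0)+q^z(1,V_1)\big\}\qquad\text{for all }V_0,V_1\subseteq\mathcal Y .
\]
This is Strassen's theorem applied for each $z$; see \citet[Theorem 1]{song}. Maximize the ATE over $\mu\ge0$ with total mass $1$, adding a slack variable to each inequality. A basic dual solution vanishes on the constraints whose slack is basic. Its other entries solve a nonsingular $0/1$ system of size $k\le K^2$, whose right-hand side is bounded by $1$. So $\|x\|_1\le k^2k^{k/2}\le K^{K^2+4}$. When $q$ is replaced by $\tilde q$, each right-hand side changes by at most $\|q-\tilde q\|_*$.

\paragraph{Part iii).} For $v=(d,y)$ and $S\in\{0,1\}^L$, let $\nu_v(S)=\mathbb P[Y(d)=y,\ D(\cdot)=S]$, and let $h_d(S)=(\one\{S_z=d\})_z$. The constraints are $\nu\ge0$ and
\[
\sum_S\nu_v(S)h_d(S)=(q^z(v))_z\quad\text{for all }v,\qquad\sum_y\nu_{1,y}(S)-\sum_y\nu_{0,y}(S)=0\quad\text{for all }S.
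\]
Every solution arises from a latent distribution, obtained by making $Y(0)$ and $Y(1)$ independent given $S$. The equations of the first group are linearly independent. Keep all of them, and add a maximal independent set of $k\le2^L$ equations from the second group. Denote the dual variables by $x_v\in\mathbb R^L$ and $\phi(S)$, with $\phi(S)=0$ for deleted equations. A basic column $(v,S)$ gives the equation
\[
x_v'h_d(S)=(2d-1)\big(y-\phi(S)\big).
\]

The basis is nonsingular, so each $v$ has $L$ basic columns $(v,S_1),\dots,(v,S_L)$ whose vectors $h_d(S_i)$ form an invertible matrix $H_v$. Use them to eliminate $x_v$. What remains is a nonsingular $k\times k$ system for $\phi$, with equations
\[
\phi(S)-\sum_iw_i\phi(S_i)=y\Big(1-\sum_iw_i\Big),\qquad w=H_v^{-1}h_d(S).
\]
Multiply each by $\det H_v$. Its coefficients become integers whose absolute values sum to at most $E=(L+1)L^{L/2}$, and its right-hand side is at most $E$ in absolute value. Cramer's rule and Hadamard's inequality give $\|\phi\|_\infty\le(2E)^{2^L}$. Then $\|x_v\|_\infty\le L^{L/2+1}(1+\|\phi\|_\infty)$ for all $v$, which proves the claim.

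\paragraph{Part iv).} The multinomial variances and the Cauchy--Schwarz inequality give
\begin{equation}\label{multi}
\E\|\hat q-q\|_*\le\E\|\hat q-q\|_1\le L\sqrt{N/n}.
\end{equation}
A point of $\mathcal Q$ nearest to $\hat q$ lies within $2\|\hat q-q\|_*$ of $q$. \qed

\subsection{Proof of Theorems \ref{t:main} and \ref{t:binary}}

The upper bounds follow from Lemma \ref{l:upper}, which gives $n^*(\varepsilon)\le1+4\Lambda^2L^2N/\varepsilon^2$. For Theorem \ref{t:main}, use part i). For Theorem \ref{t:binary}, use part ii) if $K\le L$, part i) if $L<K\le2^L$, and part iii) if $K>2^L$. We turn to the lower bounds.

\paragraph{Step 1: two points.} Take $\zeta$ from Proposition \ref{p:main}, and put $\rho=\rho_p$ and $N_0=13g(p+3)$. Let $\pi_0$ be the average of $|\zeta|$ and the uniform distribution on $\supp\zeta$. For $0\le t\le1/2$, the measure $\pi_t=\pi_0+t\zeta$ is a distribution supported in $\supp\zeta$. Put $q_t=\A\pi_t$. The ATE is point identified at $q_t$, and
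\begin{equation}\label{seg}
\beta(q_t)-\beta(q_0)\ge t/444,\qquad\|q_t-q_0\|_*\le20t\rho^{-g}.
\end{equation}

Every cell in which $q_t$ differs from $q_0$ has $q_0\ge1/(2N_0)$. So the $\chi^2$ divergence of one observation under $q_t$ from one under $q_0$ is at most $800N_0t^2\rho^{-2g}$. Take
\[
t=\min\Big\{\frac12,\ \frac{\rho^g}{40\sqrt{N_0n}}\Big\}.
\]
The Kullback--Leibler divergence between the two samples is then at most $1/2$, and their total variation distance is at most $1/2$ by Pinsker's inequality. For any estimator, the sum of the two risks is at least $\beta(q_t)-\beta(q_0)$ times one minus this distance. So $R_n\ge t/1776$. If $R_n\le\varepsilon\le\varepsilon_0$, then $t<1/2$. Together with \eqref{seg}, this gives, for an absolute constant $c_1>0$,
\begin{equation}\label{lower}
\Lambda\ge\frac{\rho^g}{8880},\qquad\varepsilon^2n^*(\varepsilon)\ge\frac{c_1\rho^{2g}}{g(p+3)} .
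\end{equation}
Only the segment $\{q_t\}$ was used.

\paragraph{Step 2: parameters for Theorem \ref{t:main}.} Take
\[
r=2\lceil\sqrt L\rceil,\qquad p=L-r-\lceil\log_2(MK)\rceil-M-15,\qquad B=\Big\lfloor\frac{M(K-1)-2p-14}{r+4}\Big\rfloor .
\]
Since $\log K=o(L)$ and $L=o(K)$, we have $p=(1-o(1))L$, $U=o(K)$ and $g=(1-o(1))MK$. The conditions of Proposition \ref{p:main} therefore hold eventually. By \eqref{av},
\[
g\log\rho_p=(1/2+o(1))MKL\log L,
\]
and \eqref{lower} completes the proof.

\paragraph{Step 3: parameters for Theorem \ref{t:binary}.} Take $r=2$. If $K\le2^{L/2}$, let $p=\lfloor\ell/20\rfloor$ and $B=\lfloor K/20\rfloor$. Otherwise, let $p=p_0$ and $B=\min\{\lfloor K/20\rfloor,\ 2^{L-p_0-19}\}$. For large $K_0$, the conditions of Proposition \ref{p:main} hold in both cases, and $g\log\rho_p\ge\frac13gp\log p$ is at least a constant multiple of $\Phi$. This term dominates $\log(g(p+3))$ and the constants in \eqref{lower}. \qed

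\subsection{Proof of Proposition \ref{p:relax} and Remark \ref{r:fragile}}

Let $q,\tilde q$ be nonnegative vectors, let $e=\|q-\tilde q\|_1$, and let $\pi$ be feasible for $\beta_\eta(q)$. For each cell in turn, remove mass from the response types that use it until $\A\pi\le\tilde q$ holds in that cell. At most $e$ is removed in total. The objective does not decrease, because the entries of $b$ are at most $1$. So the program for $\beta_{\eta+e}(\tilde q)$ is feasible, and
\begin{equation}\label{trim}
\beta_\eta(q)\le\beta_{\eta+e}(\tilde q).
\end{equation}

Now let $q\in\mathcal Q$ and $e=\|\hat q-q\|_1$. If $e\le\eta$, then \eqref{trim} gives $\beta_{\eta-e}(q)\le\beta_\eta(\hat q)\le\beta_{\eta+e}(q)$. The function $\eta\mapsto\beta_\eta(q)$ is concave and nondecreasing on $[0,\infty)$, with values in $[-1,1]$. Hence $|\beta_\eta(\hat q)-\beta_\eta(q)|\le2e/\eta$. If $e>\eta$, the same inequality is trivial. The proposition follows from \eqref{multi}.

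For the remark, take $q_0$ and $q_{1/2}$ from \eqref{seg}, with the parameters of Step 2 above, and put $\eta=10L\rho^{-g}$. By \eqref{trim}, $\beta_\eta(q_0)\ge\beta(q_{1/2})\ge\beta(q_0)+1/888$. \qed

\section{Continuous variables}

\subsection{Proof of Theorem \ref{t:cont}}

\paragraph{Step 1: ingredients.} Fix probability measures $G,H,H_0,H_1$ with $C^\infty$ densities. Let $G$ be supported in $[0,1/3]$. Let $H,H_0,H_1$ have pairwise disjoint supports in $[2/3,1]$ and be symmetric about $5/6$. With $G^{-1}$ denoting the quantile function, put
\[
\Psi(x)=\frac56x-\int_0^xG^{-1}(s)\,ds,\qquad x\in[0,1].
\]
This function is continuous and has slope at least $1/3$. So $\chi(t)=\Psi^{-1}(\varphi(t)/3)$ is well defined, upper semicontinuous and $[0,1]$-valued. Extend it by zero to $\mathbb R$.

For $j\ge0$, let $\chi_j$ be the convolution of $t\mapsto\sup_{|s-t|\le1/(j+1)}\chi(s)$ with a fixed mollifier rescaled to radius $1/(j+1)$. Then $\chi\le\chi_j\le1$, and upper semicontinuity gives $\inf_j\chi_j=\chi$. Each derivative of $\chi_j$ is bounded by a polynomial in $j$. Define
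\[
F_j=\chi_j(t)H+(1-\chi_j(t))H_{j\bmod2}.
\]

\paragraph{Step 2: the laws.} The population consists of a group $*$ of mass $1/5$ and, for each $j\ge0$, of groups $(j,0)$, $(j,1)$, $(j,2)$ with masses $2^{-j}/5$, $2^{-j-1}/5$, $2^{-j-1}/5$. We call $j$ the level of a group, and give $*$ level $0$. Within a group, $Y(0)$ and $Y(1)$ are independent. The density of $Y(0)$ is a fixed smooth bump, rescaled to an interval whose length is of order $(j+1)^{-2}$. These intervals are disjoint, so $Y(0)$ determines the group. The law of $Y(1)$ is $F_j$ in group $(j,0)$, and $G$ in all other groups. The ATE does not depend on $t$ or $\varphi$. Call it $\bar\beta$.

Consider the following sets of groups, the first of level $0$ and the others of level $j\ge0$:
\begin{equation}\label{sets}
\{*,(0,0)\},\quad\{(j,0),(j,1),(j,2)\},\quad\{(j,1),(j+1,0)\},\quad\{(j,2),(j+1,0)\}.
\end{equation}
Assign them disjoint intervals in $[1/2,1]$, with lengths of order $(j+1)^{-2}$. For each such set $A$, let $\psi_A$ be a fixed smooth $[0,1]$-valued cutoff rescaled to its interval, equal to $1$ on the middle third. Draw $Z$ uniformly and independently of the potential outcomes. Treat a unit of group $a$ with probability $\sum_{A\ni a}\psi_A(Z)$.

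This defines $P_t$. Its density is a series with a bounded number of terms at each level $j$. For each $k$, the $C^k$ norms of these terms in $(y,z,t)$ are at most $2^{-j}$ times a polynomial in $j$. So the density is jointly $C^\infty$.

\paragraph{Step 3: the identified set.} Take any latent law that satisfies \eqref{iv} and generates $P_t$. Nobody is treated when $Z<1/2$, so $Y(0)$ has the same law as in Step 2, and it again defines the groups. On the event $\psi_A(Z)=1$, the untreated outcomes are distributed as $Y(0)$ restricted to the groups outside $A$. By \eqref{iv}, the treated units on this event are exactly those whose group is in $A$. The measure $\mathbb P[Y(1)\in\cdot\,,\ \text{group}\in A]$ is therefore identified, for each $A$ in \eqref{sets}.

Let $\xi_a$ be the conditional law of $Y(1)$ in group $a$, minus its law in Step 2. We have shown that
\[
\xi_*+\xi_{0,0}=0,\qquad2\xi_{j,0}+\xi_{j,1}+\xi_{j,2}=0,\qquad\xi_{j,1}=\xi_{j,2}=-\xi_{j+1,0}.
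\]
So, with $\xi=\xi_*$, we have $\xi_{j,0}=-\xi$ and $\xi_{j,1}=\xi_{j,2}=\xi$ for all $j$. The signed measure $\xi$ has total mass zero. The conditional laws are nonnegative exactly when $-G\le\xi\le F_j$ for all $j$. Since $H,H_0,H_1$ have disjoint supports, this is equivalent to
\begin{equation}\label{box}
-G\le\xi\le\chi(t)H .
\end{equation}
Conversely, take any $\xi$ of total mass zero that satisfies \eqref{box}. Changing the laws of $Y(1)$ by these $\xi_a$, and keeping the treatment rule of Step 2, generates $P_t$.

\paragraph{Step 4: the bound.} The changes in the groups $(j,0),(j,1),(j,2)$ cancel, so the ATE is $\bar\beta+\frac15\int y\,d\xi(y)$. The support of $H$ lies above that of $G$. The integral is thus largest when the positive part of $\xi$ is $\chi(t)H$ and the negative part is the lowest portion of $G$ with mass $\chi(t)$. Its value is then $\Psi(\chi(t))=\varphi(t)/3$. \qed

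\subsection{Proof of Corollary \ref{c:cont}}

In any family from Theorem \ref{t:cont}, joint smoothness implies that the total variation distance between $P_t$ and $P_0$ is $O(t)$. For $t_n=n^{-2}$, the distance between $P_{t_n}^n$ and $P_0^n$ therefore tends to zero.

For i), we have $\beta(P_0)-\beta(P_{t_n})=1/15$ for all $n$, so no estimator is consistent under both sequences.

For ii), put $\varphi(t_n)=\min\{1,15(a_n+2\varepsilon_n)\}$, and $\varphi=0$ elsewhere. This function is upper semicontinuous because $\varphi(t_n)\to0$. For large $n$, $\beta(P_{t_n})-a_n=\beta(P_0)+2\varepsilon_n$. By uniform validity, the event $\hat\beta_n\ge\beta(P_0)+2\varepsilon_n$ has probability tending to one under $P_{t_n}^n$, and hence under $P_0^n$. \qed

\end{document}
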